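\documentclass[11pt]{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\id}{\operatorname{id}}
\newcommand{\ox}{\otimes}
\newcommand{\dg}{\dagger}
\newcommand{\cA}{\mathcal A}\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}\newcommand{\cT}{\mathcal T}
\newcommand{\cU}{\mathcal U}

\title{\textbf{Exact limits for quantum communication\\ near strictly degradable channels}}
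\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Approximate degradability bounds the quantum capacity of a channel by its one-use coherent information plus a correction term. The capacity was recently shown to equal the one-use value for channels that are close to noiseless. We prove this equality in a neighbourhood of every \emph{strictly degradable} channel whose optimal inputs have full rank. Strict degradability asks that the channel be injective and that a degrading map satisfy one finite matrix inequality. The hypotheses hold for every degradable qubit channel of positive capacity, and for every erasure channel with erasure probability below $1/2$, so the capacity may be arbitrarily small. A parallel result determines the one-way distillable entanglement near the corresponding states. As applications, we find the quantum capacity of the generalized amplitude damping channel for every damping parameter below $1/2$ at sufficiently low temperature, and that of the erasure channel with sufficiently weak Pauli noise for every erasure probability below $1/2$. The radius of each neighbourhood depends on its centre and is not estimated. The main tool is a blowing-up lemma for noisy antidegradable channels that allows entangled inputs and has constants independent of the block length.
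\end{abstract}

\section{Introduction}

The best rate at which a channel $\cN$ carries qubits is given by the coding theorem of Lloyd, Shor and Devetak~\cite{LSD},
\begin{equation}\label{eq:LSD}
Q(\cN)=\lim_{n\to\infty}\tfrac1n Q^{(1)}(\cN^{\ox n}),\qquad Q^{(1)}(\cN)=\max_\rho I_c(\rho,\cN).
\end{equation}
Here $I_c(\rho,\cN)=H(\cN(\rho))-H(\cN^c(\rho))$, and $\cN^c$ is a complementary channel. The limit cannot be omitted in general~\cite{DSS}. It can be omitted when $\cN$ is degradable, that is, when $\cN^c=\cD\circ\cN$ for some channel $\cD$~\cite{DS}.

Two methods turn this fact into bounds for other channels. One gives the receiver a flag that makes the channel degradable~\cite{SS,FKG}. The other tolerates an error $\eta$ in the degrading map and adds a correction of order $\eta\log(1/\eta)$~\cite{SSWR,LDS}. Wang~\cite{Wang} combined them and optimized over flagged extensions $\widehat\cN$ in the bound
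\begin{equation}\label{eq:wang}
Q(\cN)\le Q^{(1)}(\widehat\cN)+\eta\log(d_E-1)+h(\eta)+2\eta\log d_E+g(\eta).
\end{equation}
In this formula $\eta$ and $d_E$ are the degradability parameter and environment dimension of $\widehat\cN$, while $h$ and $g$ are the binary and bosonic entropies. He gave a similar bound on one-way distillable entanglement, and applied the method to the depolarizing and generalized amplitude damping (GAD) channels. Better extensions were found in~\cite{KFG,ZMFW}.

Close to a noiseless channel, neither the flag nor the correction is needed. Bhalerao et al.~\cite{BLL} proved that $Q=Q^{(1)}$ whenever $Q^{(1)}\ge\log d-1/(12d^2)$, where $d$ is the input dimension. They also proved it for qubit depolarizing noise with error probability at most $0.0444$. Mao and Fang~\cite{MF} proved it for channels that can be reversed with error at most $10^{-5}/d$, and Das~\cite{Das} extended the method to further families. These proofs pass from one channel use to many by conditioning on local measurements. This works when the environment learns no more, to second order, than a measurement could. For erasure probability $w$, the Gill--Massar bound~\cite{GM} turns that requirement into $w\le1/(d+1)$. The certificate of~\cite{Das} for noisy erasure requires $w<1/(2d+1)$. As noted there, the erasure channel itself stays degradable up to $w=1/2$.

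This paper replaces closeness to a noiseless channel by closeness to a strictly degradable one. If $\cN_0$ is strictly degradable (Definition~\ref{def:sd}) and its optimal inputs have full rank, then every channel $\cN$ sufficiently close to $\cN_0$ has $Q(\cN)=Q^{(1)}(\cN)$. For these channels, Eq.~\eqref{eq:wang} holds with no flag and no correction, and it is an equality. The hypotheses cover every degradable qubit channel of positive capacity, and erasure with any $w<1/2$ in any dimension. They also cover an arbitrary degradable channel once a heralded noiseless branch, of any small positive weight, is added to it. The result is qualitative in the radius of the neighbourhood. It does not enlarge the explicit interval known for the depolarizing channel.

As in~\cite{BLL,MF}, and in the spirit of Watanabe's less-noisy order~\cite{Watanabe}, we reduce the problem to comparing relative entropies at the two outputs. As in~\cite{MF}, we do this by turning a hypothesis test of the environment into one of the receiver. The new part is the construction of that test, which uses antidegradability and analytic continuation in place of measurements. It rests on a version of the blowing-up lemma~\cite{AGK}. Enlarging a test by applying noise to it is an idea from reverse hypercontractivity, used for classical channels in~\cite{LHV} and for product quantum states in~\cite{BDR}. A different quantitative use of antidegradability appears in~\cite{Kondra}.

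\section{Results}

\subsection{Strictly degradable channels}

All systems are finite dimensional. We write $L(B)$ for the operators on $B$, $\cM^\dg$ for the adjoint of a channel, and $D(\cdot\|\cdot)$ for relative entropy. Identity tensor factors are omitted, and $\cE_\omega(X)=\tr(X)\,\omega$ denotes the constant channel.

Let $\cM:A\to B$ have Stinespring isometry $V$. For $\xi=\sum_jY_j\ox\psi_j\in L(B)\ox A$, put $m_\cM(\xi)=\sum_j\cM^\dg(Y_j)\psi_j$ and
\begin{equation}\label{eq:var}
\Var_\cM(\xi)=\sum_{i,j}\big\langle\psi_i\big|\cM^\dg(Y_i^\dg Y_j)-\cM^\dg(Y_i)^\dg\cM^\dg(Y_j)\big|\psi_j\big\rangle
=\Big\|(I-VV^\dg)\sum_jY_jV\psi_j\Big\|^2 .
\end{equation}
This positive semidefinite form measures the noise that $\cM$ adds to observables. It vanishes on the subspace $I\ox A$. Maps on operators act on the first factor of $\xi$. If $U$ is a Stinespring isometry of a channel $\cT$ and $u\in[0,1]$, expanding Eq.~\eqref{eq:var} gives
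\begin{align}
\Var_{\cT\circ\cM}(\xi)&=\Var_\cM(\cT^\dg\xi)+\Big\|(I-UU^\dg)\sum_jY_jUV\psi_j\Big\|^2,\label{eq:chain}\\
\Var_{u\cM+(1-u)\cM'}(\xi)&=u\Var_\cM(\xi)+(1-u)\Var_{\cM'}(\xi)+u(1-u)\|m_\cM(\xi)-m_{\cM'}(\xi)\|^2.\label{eq:mix}
\end{align}

\begin{definition}\label{def:sd}
A channel $\cN_0$ is \emph{strictly degradable} if it is injective as a linear map, and there are a channel $\cD$ and a number $\tau_0\in[0,1)$ such that $\cN_0^c=\cD\circ\cN_0$ and
\begin{equation}\label{eq:sd}
\Var_{\cN_0}(\cD^\dg\xi)\le\tau_0\Var_{\cN_0^c}(\xi)\qquad\text{for all }\xi.
\end{equation}
\end{definition}

By Eq.~\eqref{eq:chain}, every degrading map satisfies Eq.~\eqref{eq:sd} with $\tau_0=1$. Since the forms live on a finite-dimensional space, some $\tau_0<1$ works exactly when the two variances can be equal only by both vanishing.

Our main technical result is that the receiver keeps its advantage under small perturbations, at all block lengths at once.

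\begin{theorem}[Stable comparison]\label{thm:main}
Let $\cN_0:A\to B$ be strictly degradable and let $\lambda>0$. There is $\varepsilon>0$ such that, for every channel $\cN:A\to B$ with $\|\cN-\cN_0\|_\diamond\le\varepsilon$, every state $\sigma\ge\lambda I$ on $A$, every $n\ge1$ and every state $\rho$ on $A^{\ox n}$,
\begin{equation}\label{eq:main}
D\big((\cN^c)^{\ox n}(\rho)\,\big\|\,\cN^c(\sigma)^{\ox n}\big)\le D\big(\cN^{\ox n}(\rho)\,\big\|\,\cN(\sigma)^{\ox n}\big).
\end{equation}
\end{theorem}

The proof is in Appendices~\ref{app:blow} and~\ref{app:main}. The perturbation is arbitrary, and in particular it may increase the Kraus rank. To use the theorem, set
\[
G_\sigma=(\cN^c)^\dg\big(\log\cN^c(\sigma)\big)-\cN^\dg\big(\log\cN(\sigma)\big),
\]
with logarithms taken on supports. Then $\tr\sigma G_\sigma=I_c(\sigma,\cN)$, and Eq.~\eqref{eq:main} can be rewritten as
\begin{equation}\label{eq:tangent}
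I_c(\rho,\cN^{\ox n})\le\sum_{i=1}^n\tr\rho_{A_i}G_\sigma .
\end{equation}
The derivative of $I_c(\cdot,\cN)$ at $\sigma$ in a traceless direction $X$ is $\tr XG_\sigma$. We call $\sigma$ \emph{stationary} if $G_\sigma$ is a multiple of $I$.

\subsection{Exact one-way distillable entanglement}

We first remove the correction term from the bounds of~\cite{LDS,Wang} on the one-way distillable entanglement $E_{D,\to}$.

\begin{theorem}\label{thm:state}
Let $\cN_0$ be strictly degradable, let $\phi_{AA'}$ be a pure state of full Schmidt rank with $A\cong A'$, and put $\rho^0_{AB}=(\id\ox\cN_0)(\phi)$. Every state $\rho_{AB}$ sufficiently close to $\rho^0_{AB}$ satisfies
\[
E_{D,\to}(\rho_{AB})=I(A\rangle B)_\rho .
\]
\end{theorem}

\begin{proof}
A state with $\rho_A>0$ has the form $\rho_A^{1/2}J_\cN\rho_A^{1/2}$, where $J_\cN$ is the Choi matrix of a channel. It is the output of $\cN$ on a purification of $\sigma=\rho_A^T$. The pair $(\cN,\sigma)$ depends continuously on the state, so Eq.~\eqref{eq:tangent} holds near $\rho^0_{AB}$.

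By~\cite{DW}, $E_{D,\to}$ is the regularized maximum, over instruments on $A^{\ox n}$ with one Kraus operator per outcome, of the average coherent information after the instrument. That average equals $\sum_jp_jI_c(\rho_j,\cN^{\ox n})$ for an ensemble with $\sum_jp_j\rho_j=\sigma^{\ox n}$. By Eq.~\eqref{eq:tangent} it is at most $nI_c(\sigma,\cN)=nI(A\rangle B)_\rho$. The trivial instrument attains this value.
\end{proof}

\subsection{Exact quantum capacity near a strictly degradable channel}

\begin{theorem}\label{thm:cap}
Let $\cN_0:A\to B$ be strictly degradable, and suppose that every maximizer of $I_c(\cdot,\cN_0)$ has full rank. There is $\varepsilon>0$ such that every channel $\cN:A\to B$ with $\|\cN-\cN_0\|_\diamond\le\varepsilon$ satisfies
\[
Q(\cN)=\tfrac1nQ^{(1)}(\cN^{\ox n})=Q^{(1)}(\cN)\qquad(n\ge1).
\]
\end{theorem}

\begin{proof}
The maximizers for $\cN_0$ form a compact set, so they are all at least $2\lambda I$ for some $\lambda>0$. By joint continuity of $I_c$, a maximizer $\sigma$ for a nearby channel $\cN$ satisfies $\sigma\ge\lambda I$. It is an interior maximum and hence stationary. Equation~\eqref{eq:tangent} gives $I_c(\rho,\cN^{\ox n})\le nI_c(\sigma,\cN)$, with equality at $\rho=\sigma^{\ox n}$.
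\end{proof}

The same argument shows that, in the setting of Theorem~\ref{thm:main}, any stationary $\sigma\ge\lambda I$ has $Q(\cN)=I_c(\sigma,\cN)$.

\subsection{Qubit channels and the GAD channel}

For qubits, both hypotheses follow from degradability and positive capacity.

\begin{proposition}\label{prop:qubit}
Every degradable channel $\cN_0$ from a qubit to a qubit with $Q(\cN_0)>0$ is strictly degradable and has only full-rank maximizers. Hence $Q=Q^{(1)}$ in a neighbourhood of $\cN_0$.
\end{proposition}

\begin{proof}
Pure inputs have $I_c=0<Q^{(1)}(\cN_0)$, so the maximizers have full rank.

If $\cN_0$ were not injective, it would annihilate a traceless Hermitian operator. It would then be unchanged by a reflection of the Bloch ball, which is a transposition followed by a unitary. Its Choi matrix would have positive partial transpose, which forces $Q(\cN_0)=0$~\cite{HHH}.

A degradable channel with qubit output has Kraus rank at most two~\cite{CRS}. For rank one, both sides of Eq.~\eqref{eq:sd} vanish. For rank two, $\cD$ is a qubit channel, and it is not unitary because $Q(\cN_0)>0$. Some pure state $\varphi$ therefore has $\cD^\dg(\varphi)>0$. Otherwise $\cD^\dg(\varphi)+\cD^\dg(\varphi^\perp)=I$ would make every $\cD^\dg(\varphi)$ a rank-one projector, and $\cD^\dg$ would be a completely positive isometry of the Bloch ball, hence unitary.

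Let $V:A\to BE$ and $U:B\to E'F$ dilate $\cN_0$ and $\cD$. Then $UV$ dilates $\cN_0^c$. Its environment is supported on a subspace $G_0\subseteq FE$ of dimension $\dim B=2$. Consider
\[
\mathcal X=\{x\in BE:\ Ux\in E'\ox G_0\}\supseteq\ran V .
\]
The map $\langle\varphi|_{E'}U:B\to F$ is injective, so it embeds $\mathcal X$ in $G_0$. Thus $\dim\mathcal X\le2$ and $\mathcal X=\ran V$. Suppose the two variances in Eq.~\eqref{eq:sd} are equal. By Eq.~\eqref{eq:chain}, the vector $\sum_jY_jUV\psi_j\in E'\ox G_0$ lies in the range of $U$. It therefore lies in $U\mathcal X=\ran UV$, and both variances vanish.
\end{proof}

The GAD channel is $\cA_{y,N}(\rho)=(1-N)\cA_y(\rho)+N\,\sigma_x\cA_y(\sigma_x\rho\sigma_x)\sigma_x$. Here $\cA_y$ is amplitude damping, with Kraus operators $|0\rangle\langle0|+\sqrt{1-y}\,|1\rangle\langle1|$ and $\sqrt y\,|0\rangle\langle1|$. Upper bounds on its capacity were given in~\cite{KSW,Wang,KFG}. For $y,N\in(0,1)$ it has Kraus rank four and is not degradable.

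\begin{corollary}\label{cor:gad}
For every $y\in[0,1/2)$ there is $N_0(y)>0$ such that
\[
Q(\cA_{y,N})=\max_{p\in[0,1]}I_c\big(p|0\rangle\langle0|+(1-p)|1\rangle\langle1|,\ \cA_{y,N}\big)\qquad\text{for }0\le N\le N_0(y).
\]
\end{corollary}

\begin{proof}
The channel $\cA_y$ is degradable~\cite{GF}, and $I_c(I/2,\cA_y)=h(\frac{1-y}2)-h(\frac y2)>0$. So Proposition~\ref{prop:qubit} applies. For small $N$, the best diagonal input $\sigma$ stays in a fixed compact set of full-rank states. Covariance under $\sigma_z$ makes $G_\sigma$ diagonal, and optimality in $p$ makes it scalar. The claim follows from Eq.~\eqref{eq:tangent}.
\end{proof}

\subsection{Noisy erasure and flagged channels}

\begin{proposition}\label{prop:flag}
In every input dimension, the following channels satisfy the hypotheses of Theorem~\ref{thm:cap}:
\begin{enumerate}
\item[(i)] $(1-w)\id\oplus\, w\cK$, for any channel $\cK$ and $0\le w<1/2$;
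\item[(ii)] $t\id\oplus\,(1-t)\cK$, for any degradable channel $\cK$ and $0<t\le1/2$.
\end{enumerate}
\end{proposition}

\begin{proof}
The noiseless block makes both channels injective. On that branch the environment receives a fixed state $\perp$. In case (i), let $\cD$ apply $\cK^c$ to the noiseless branch with probability $w/(1-w)$, and output $\perp$ in all other events. In case (ii), let $\cD$ act on the noiseless branch by applying $\cK^c$ or outputting $\perp$, each with probability $1/2$. On the other branch, let it output $\perp$ with probability $t/(2-2t)$ and degrade $\cK$ otherwise.

In both cases $\cD$ is a degrading map of the form $\kappa\cD'+(1-\kappa)\cE_\perp$, where $\cD'$ is a channel and $\kappa<1$. By Eqs.~\eqref{eq:chain} and~\eqref{eq:mix},
\[
\Var_{\cN_0}(\cD^\dg\xi)=\kappa^2\Var_{\cN_0}(\cD'^\dg\xi)\le\kappa^2\Var_{\cD'\circ\cN_0}(\xi)\le\kappa\Var_{\cN_0^c}(\xi).
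\]

Moreover $I_c(\rho,\cN_0)=aH(\rho)+f(\rho)$ with $a>0$ and $f$ concave. In case (i), $a=1-2w$ and $f$ is $w$ times the mutual information of $\cK$. In case (ii), $a=t$ and $f=(1-t)I_c(\cdot,\cK)$. Mixing a singular $\rho$ with a weight $s$ of the maximally mixed state gains order $s\log(1/s)$ in the first term and loses $O(s)$ in the second. So no maximizer is singular.
\end{proof}

\begin{corollary}\label{cor:erasure}
For every $d\ge2$ and $w\in[0,1/2)$ there is $p_0>0$ with the following property. If $\cP$ is a Pauli (Weyl) channel in dimension $d$ with error distribution $\mathbf p$ and total error probability at most $p_0$, then
\[
Q\big((1-w)\cP\oplus w\tr\big)=(1-2w)\log d-(1-w)H(\mathbf p).
\]
\end{corollary}

\begin{proof}
Weyl covariance makes $I/d$ stationary, and the right-hand side is its coherent information. Apply Theorem~\ref{thm:main} to the erasure channel, which is case (i) of Proposition~\ref{prop:flag}.
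\end{proof}

For depolarizing noise, this formula was obtained in~\cite{Das} on an explicit region contained in $w<1/(2d+1)$. For the dephrasure channel~\cite{LLS}, it gives $Q=1-2w-(1-w)h(p)$ at every $w<1/2$ and all sufficiently small dephasing probabilities $p$.

\section{Discussions}

Single-letter quantum capacity is stable around strictly degradable channels with full-rank optimal inputs, however noisy those channels are. By Proposition~\ref{prop:flag}(ii), every degradable channel is, after enlarging its output, a limit of channels with this stability.

Several questions remain. Our proof gives very small radii, and it would be useful to find the true size of $N_0(y)$ as $y\to1/2$. Condition~\eqref{eq:sd} is sufficient for stability, but we do not claim that it is necessary. Finally, the results do not extend to the private capacity, which exceeds its one-use value for arbitrarily weak depolarizing noise~\cite{BLL}.

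\appendix

\section{A blowing-up lemma for noisy antidegradable channels}\label{app:blow}

A channel $\cM:A\to C$ is antidegradable if some channel $A\to CC'$ has both marginals equal to $\cM$. For $\xi\in L(C)\ox A$, let $|\xi|$ be its distance from $I\ox A$, using the Hilbert--Schmidt norm on $L(C)$.

Fix $\tau\in[1/2,1)$. In this appendix, positive constants $c$ and the constants in $O(\cdot)$ depend only on $\dim A$, $\dim C$ and $\tau$. A one-site map or operator applied to $n$ sites stands for its $n$th tensor power.

\begin{lemma}[Blowing-up]\label{lem:blow}
Let $\cM:A\to C$ be antidegradable, let $\cT:C\to C$ be a channel, and let $\cR=(1-\zeta)\id+\zeta\cE_\omega$ for a state $\omega$ and $\zeta\in(0,1)$. Suppose that, for some $\mu\in(0,1/2]$ and all $\xi$,
\begin{equation}\label{eq:hyp}
\Var_\cM(\cT^\dg\xi)\le\tau\Var_{\cT\circ\cM}(\xi),\qquad \Var_{\cT\circ\cM}(\xi)\ge\mu|\xi|^2,\qquad \zeta\omega\ge\mu I .
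\end{equation}
Then the following holds with $\gamma=c/\ln^2(1/\mu)$, for every $n$ and every $\delta\in(0,1]$. If $P,\Pi,S$ are projectors on $C^{\ox n}$ with
\begin{equation}\label{eq:sep}
(I-\Pi)\cR^\dg(P)(I-\Pi)\le\delta I,\qquad S\,\cT^\dg(\Pi)\,S\le\delta I,
\end{equation}
then
\[
\big\|\cM^\dg(S)^{1/2}\,(\cR\circ\cT\circ\cM)^\dg(P)\big\|\le2\delta^\gamma .
\]
\end{lemma}

In words, $\Pi$ enlarges the test $P$, and $I-S$ enlarges $\Pi$. The inputs that pass $P$ with non-negligible probability are then almost orthogonal to those that fail the enlarged test.

\subsection*{Preparation}

We use the following form of the two-constants theorem twice. Let $\Omega=\{z\in\mathbb C:|z|+|1-z|<\tau^{-1/2}\}$. If a polynomial $f$ satisfies $|f|\le1$ on $\Omega$, and $|f|\le\delta\le1$ on a disc $|z|\le s\le1/2$, then
\begin{equation}\label{eq:two}
|f(1)|\le\delta^{c/\ln(1/s)} .
\end{equation}
To see this, let $\chi$ map the unit disc conformally onto $\Omega$, with $\chi(0)=0$ and $\chi(x_1)=1$. The Schwarz lemma gives $|\chi(x)|\le2|x|$. The three-circles theorem for $f\circ\chi$ gives the exponent $\ln(1/|x_1|)/\ln(2/s)$, which lies in $(0,1)$.

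Let $V:A\to CE$ and $U:C\to CF$ be minimal dilations of $\cM$ and $\cT$. Put $G=FE$ and $W=UV:A\to CG$. Let $G_0\subseteq G$ be the support of $\tr_CWW^\dg$, and let $\Gamma$ be its projector. The vectors $\sum_jY_jW\psi_j$ fill the space $\cH=C\ox G_0$. Define
\[
J=\Gamma U:CE\to\cH,\qquad K=(I-\Gamma)U .
\]
Then $J^\dg YW=\cT^\dg(Y)V$, $JV=W$ and $J^\dg W=V$. So $J$ maps $\ran V$ isometrically onto $\ran W$, and it maps $(\ran V)^\perp$ into $\cH\ominus\ran W$. By Eq.~\eqref{eq:var}, the first hypothesis in Eq.~\eqref{eq:hyp} says that this second block has norm at most $\sqrt\tau$. It follows that $K^\dg K=I-J^\dg J$ satisfies
\begin{equation}\label{eq:K}
(1-\tau)(I-VV^\dg)\le K^\dg K\le I-VV^\dg .
\end{equation}
Finally, define $\Theta=WW^\dg+\tau^{1/4}(I-WW^\dg)$ on $\cH$.

\subsection*{Reversing the order of a product}

Antidegradability enters the proof of Lemma~\ref{lem:blow} only through the next statement.

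\begin{lemma}\label{lem:order}
Let $(k_a)$ be a finite family of operators on $C^{\ox n}$ with $\sum_ak_a^\dg k_a\le I$ and $\sum_ak_ak_a^\dg\le\delta I$, where $\delta\le1$. Under the hypotheses of Lemma~\ref{lem:blow} on $\cM$ and $\cT$, every unit vector $\psi\in A^{\ox n}$ satisfies
\[
\sum_a\|\Theta k_aW\psi\|^2\le\delta^{\gamma_1},\qquad\gamma_1=c/\ln(1/\mu)\le1 .
\]
\end{lemma}

\begin{proof}
We first work on one site. Let $\widetilde V$ dilate a channel $A\to CC'$ whose marginals both equal $\cM$. Since $V$ is minimal, there are isometries $I_1,I_2$ on $CE$ with $Y_C\widetilde V=I_1YV$ and $Y_{C'}\widetilde V=I_2YV$ for all $Y$. Operators on $C$ and $C'$ commute, so
\[
V^\dg X\,I_2^\dg I_1\,YV=\widetilde V^\dg X_{C'}Y_C\widetilde V=V^\dg Y\,I_1^\dg I_2\,XV .
\]
Substitute $\cT^\dg(X)$ and $\cT^\dg(Y)$, and put $Z_0=JI_2^\dg I_1J^\dg$. This gives
\begin{equation}\label{eq:swap0}
W^\dg XZ_0YW=W^\dg YZ_0^\dg XW\qquad(X,Y\in L(C)).
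\end{equation}
Because $I_1V=I_2V$, the operator $Z_0$ is the direct sum of the identity on $\ran W$ and an operator of norm at most $\tau$ on $\cH\ominus\ran W$.

The bilinear map $b(X,Y)=W^\dg X(\Theta^2-Z_0)YW$ vanishes when $X=I$ or $Y=I$. So, for $\xi=\sum_jX_j\ox\psi_j$ and $\xi'=\sum_iY_i\ox\psi_i'$,
\[
\Big|\sum_{i,j}\langle\psi_i'|b(X_j,Y_i^\dg)|\psi_j\rangle\Big|\le O(1)\,|\xi|\,|\xi'|\le O(1/\mu)\sqrt{\Var_{\cT\circ\cM}(\xi)\Var_{\cT\circ\cM}(\xi')} .
\]
By Eq.~\eqref{eq:var}, there is therefore an operator $Z_1$ on $\cH\ominus\ran W$, of norm $O(1/\mu)$, with $b(X,Y)=W^\dg YZ_1XW$. Together with Eq.~\eqref{eq:swap0}, this yields
\[
W^\dg X\big[(1-z)Z_0+z\Theta^2\big]YW=W^\dg Y\big[Z_0^\dg+zZ_1\big]XW\qquad(z\in\mathbb C).
\]
Both sides are bilinear in $(X,Y)$, so the identity extends to $n$ sites. We obtain two expressions for one polynomial:
\[
f(z)=\sum_a\big\langle k_aW\psi\big|\big[(1-z)Z_0+z\Theta^2\big]^{\ox n}\big|k_aW\psi\big\rangle
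=\sum_a\big\langle k_a^\dg W\psi\big|\big[Z_0^\dg+zZ_1\big]^{\ox n}\big|k_a^\dg W\psi\big\rangle .
\]
Both brackets are the identity on $\ran W$. On its complement, the first has norm at most $(|1-z|+|z|)\sqrt\tau$, so $|f|\le1$ on $\Omega$. The second has norm at most $\tau+O(|z|/\mu)$ there, so $|f|\le\delta$ for $|z|\le c\mu$. Equation~\eqref{eq:two} now bounds $f(1)=\sum_a\|\Theta k_aW\psi\|^2$.
\end{proof}

\subsection*{Proof of Lemma~\ref{lem:blow}}

For $X\in L(C)$ and $z\in\mathbb C$, define the operator
\[
\Phi_z(X)=\big[VV^\dg+(1-z)(I-VV^\dg)\big]J^\dg\,\cR^\dg(X)\,W:\ A\to CE .
\]
Fix unit vectors $\psi\in A^{\ox n}$ and $v\in(CE)^{\ox n}$, and put $f(z)=\langle v|S\,\Phi_z^{\ox n}(P)|\psi\rangle$. For $z\in\Omega$, the bracket times $J^\dg$ is a contraction, so $|f|\le1$ on $\Omega$. Also $\Phi_1(X)=V(\cR\circ\cT\circ\cM)^\dg(X)$. Hence the supremum of $|f(1)|$ over $v$ and $\psi$ is the norm to be bounded. We show that $f$ is small near $z=0$.

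\emph{An expansion of $\Phi_z$.} With the inverse taken on $(\ran V)^\perp$, let
\[
\Psi(X)=-K(K^\dg K)^{-1}(I-VV^\dg)J^\dg\cR^\dg(X)WW^\dg:\ \cH\to C\ox(G\ominus G_0).
\]
Since $U^\dg K=K^\dg K$, we have $\Phi_z(X)=U^\dg[\cR^\dg(X)+z\Psi(X)]W$. Moreover $\Psi(I)=0$, and $\|\Psi(X)\|\le(1-\tau)^{-1/2}\|X\|$ by Eq.~\eqref{eq:K}. Write $\Psi(X)=\sum_{a\ge1}\nabla_a(X)\ox e_a$, where the $e_a$ are matrix units from $G_0$ to $G\ominus G_0$. There are $O(1)$ maps $\nabla_a$. Each has norm $O(1)$ and annihilates $I$.

For a number $s>0$, put $\kappa_0=\cR^\dg$ and $\kappa_a=s\nabla_a$ for $a\ge1$. Let $O_0$ be the inclusion $G_0\to G$, and put $O_a=(z/s)e_a$ for $a\ge1$. Then
\begin{equation}\label{eq:expand}
\Phi_z(X)=\sum_{a\ge0}U^\dg\big(\kappa_a(X)\ox O_a\big)W .
\end{equation}

\emph{Bounds on the maps $\kappa_a$.} Let $X$ act on $C$ and an arbitrary auxiliary system, and put $X^\circ=X-I\ox\tr_C(\omega X)$. A direct expansion gives
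\[
\cR^\dg(X^\dg X)-\cR^\dg(X)^\dg\cR^\dg(X)=\zeta(1-\zeta)X^{\circ\dg}X^\circ+\zeta I\ox\tr_C(\omega X^{\circ\dg}X^\circ)\ge\mu I\ox\tr_C(X^{\circ\dg}X^\circ).
\]
On the other hand, $\nabla_a(X)=\nabla_a(X^\circ)$. Expanding $X^\circ$ in matrix units of $C$ and using Cauchy--Schwarz gives
\[
\sum_{a\ge1}\nabla_a(X)^\dg\nabla_a(X)\le O(1)\,I\ox\tr_C(X^{\circ\dg}X^\circ).
\]
The same estimates hold with all products reversed. Choosing $s^2=c\mu$, we get
\[
\sum_{a\ge0}\kappa_a(X)^\dg\kappa_a(X)\le\cR^\dg(X^\dg X),\qquad \sum_{a\ge0}\kappa_a(X)\kappa_a(X)^\dg\le\cR^\dg(XX^\dg).
\]
Since $\cR^\dg$ is completely positive, these can be applied one site at a time. For $\mathbf a=(a_1,\dots,a_n)$ and $k_{\mathbf a}=(\kappa_{a_1}\ox\cdots\ox\kappa_{a_n})(P)$, they give
\begin{equation}\label{eq:rowcol}
\sum_{\mathbf a}k_{\mathbf a}^\dg k_{\mathbf a}\le I,\qquad\sum_{\mathbf a}k_{\mathbf a}k_{\mathbf a}^\dg\le\cR^\dg(P).
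\end{equation}

\emph{Bounds on the operators $O_a$.} Put $t=\dim(G_0)\,|z|^2/s^2$. For $|z|\le c\sqrt\mu$ we have $t\le\sqrt\tau-\tau$. Then $\sum_aO_aO_a^\dg=\Gamma+t(I-\Gamma)\le I$, and
\[
\sum_aU^\dg O_a\Theta^{-2}O_a^\dg U\le J^\dg\Theta^{-2}J+\frac t{\sqrt\tau}K^\dg K\le VV^\dg+\Big(\sqrt\tau+\frac t{\sqrt\tau}\Big)(I-VV^\dg)\le I .
\]
So the rows $(O_a)_a$ and $(U^\dg O_a\Theta^{-1})_a$ are contractions, and so are their tensor powers.

\emph{Conclusion.} Write $O_{\mathbf a}=O_{a_1}\ox\cdots\ox O_{a_n}$, which commutes with $\Pi$. By Eq.~\eqref{eq:expand},
\[
f(z)=\Big\langle\Pi USv\Big|\sum_{\mathbf a}O_{\mathbf a}k_{\mathbf a}W\psi\Big\rangle+\Big\langle Sv\Big|\sum_{\mathbf a}\big(U^\dg O_{\mathbf a}\Theta^{-1}\big)\,\Theta(I-\Pi)k_{\mathbf a}W\psi\Big\rangle .
\]
Equation~\eqref{eq:sep} gives $\|\Pi USv\|^2\le\delta$, so the first term has modulus at most $\sqrt\delta$. By Eqs.~\eqref{eq:sep} and~\eqref{eq:rowcol}, the family $(I-\Pi)k_{\mathbf a}$ satisfies the hypotheses of Lemma~\ref{lem:order}. So the second term has modulus at most $\delta^{\gamma_1/2}$. Thus $|f(z)|\le\min\{1,2\delta^{\gamma_1/2}\}$ for $|z|\le c\sqrt\mu$, and Eq.~\eqref{eq:two} gives $|f(1)|\le2\delta^{c/\ln^2(1/\mu)}$. \qed

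\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

In this appendix, constants depend only on $\cN_0$ and $\lambda$. We first choose a small noise level $\zeta$, and then choose $\varepsilon$ in terms of $\zeta$. All estimates are uniform over the compact set of states $\sigma\ge\lambda I$.

Let $B_0$ and $E_0$ be the supports of $\beta_0=\cN_0(\sigma)$ and $\vartheta_0=\cN_0^c(\sigma)$. They do not depend on $\sigma$. We restrict $\cD$ to a channel $B_0\to E_0$, which preserves Eq.~\eqref{eq:sd} by Eq.~\eqref{eq:chain}.

For a faithful state $\omega$, write $\|Y\|_{r,\omega}=\|\omega^{1/2r}Y\omega^{1/2r}\|_r$. We use two standard facts about these norms~\cite{Stein,Beigi}. First, if a channel maps one reference state to another, its adjoint is a contraction for every $r\ge1$. Second, let $\Lambda_z$ be a bounded holomorphic family of maps on the strip $0\le\operatorname{Re}z\le1$. If the maps are contractions for $r=\infty$ on $\operatorname{Re}z=0$ and for $r=2$ on $\operatorname{Re}z=1$, then $\Lambda_{2/r}$ is a contraction for the $r$-norms, for every $r>2$.

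\subsection*{Step 1: Intermediate channels}

Let $C=E_0\oplus B_0$ and $\cM_u=(1-u)\cN_0^c\oplus u\cN_0$. The channel $\cM_{1/2}$ is antidegradable, since the two outputs of a dilation of $\cN_0$ can be handed to $C$ and $C'$ in random order. Let $\cT_0$ measure the block and, on the block $B_0$, apply $\cD$ with probability $1/2$. Then $\cT_0\circ\cM_{1/2}=\cM_{1/4}$. We claim that
\begin{equation}\label{eq:T0}
\Var_{\cM_{1/2}}(\cT_0^\dg\xi)\le\tau\Var_{\cM_{1/4}}(\xi),\qquad\tau=(5+\tau_0)/6 .
\end{equation}
Deleting the off-diagonal blocks of $\xi$ leaves the left side unchanged. By Eq.~\eqref{eq:chain}, it does not increase the right side. So let $\xi=\xi_E\oplus\xi_B$, and put
\[
v_E=\Var_{\cN_0^c}(\xi_E),\qquad v_B=\Var_{\cN_0}(\xi_B),\qquad v_m=\|m_{\cN_0^c}(\xi_E)-m_{\cN_0}(\xi_B)\|^2 .
\]
We have $\cT_0^\dg\xi=\xi_E\oplus\frac12(\xi_B+\cD^\dg\xi_E)$. Equations~\eqref{eq:mix} and~\eqref{eq:sd} give
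\[
\Var_{\cM_{1/4}}(\xi)=\tfrac34v_E+\tfrac14v_B+\tfrac3{16}v_m,\qquad
\Var_{\cM_{1/2}}(\cT_0^\dg\xi)\le\tfrac12v_E+\tfrac18\big(\sqrt{v_B}+\sqrt{\tau_0v_E}\big)^2+\tfrac1{16}v_m .
\]
The square is at most $(1+\tau_0)(v_B+v_E)$, which proves Eq.~\eqref{eq:T0}.

The states $\omega=\cM_{1/4}(\sigma)$ and $\omega'=\cM_{1/2}(\sigma)$ are at least $\lambda'I$ for a constant $\lambda'>0$. For small $\zeta>0$, define
\[
\cM=(1-\zeta^2)\cM_{1/2}+\zeta^2\cE_{\omega'},\qquad\cR=(1-\zeta)\id+\zeta\cE_\omega,\qquad\cT=\cR\circ\cT_0,\qquad\cL=\cR\circ\cT\circ\cM .
\]
The channel $\cM$ is antidegradable, with $\cM(\sigma)=\omega'$ and $\cT(\omega')=\omega$. Put $a=(1-\zeta)(1-\zeta^2)$. Then
\[
\cT\circ\cM=a\cM_{1/4}+(1-a)\cE_\omega,\qquad\cL=(1-\zeta)a\,\cM_{1/4}+\big(1-(1-\zeta)a\big)\cE_\omega .
\]
Since $\Var_{\cE_\omega}(\xi)\ge\lambda'|\xi|^2$, Eqs.~\eqref{eq:mix} and~\eqref{eq:T0} give
\begin{align*}
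\Var_{\cT\circ\cM}(\xi)&\ge a\Var_{\cM_{1/4}}(\xi)+\zeta\lambda'|\xi|^2,\\
\Var_\cM(\cT^\dg\xi)=(1-\zeta)^2\Var_\cM(\cT_0^\dg\xi)&\le\tau a\Var_{\cM_{1/4}}(\xi)+O(\zeta^2)|\xi|^2 .
\end{align*}
So Eq.~\eqref{eq:hyp} holds for all small $\zeta$, with $\mu=\zeta\lambda'$ and with $\tau$ independent of $\zeta$. Let $\gamma\le1$ be the exponent from Lemma~\ref{lem:blow}, and set
\begin{equation}\label{eq:r}
r=1+4/\gamma=O\big(\ln^2(1/\zeta)\big).
\end{equation}

\subsection*{Step 2: The receiver can simulate $\cM$}

By construction, $\cM=\cS_0\circ\cN_0$ for a channel $\cS_0:B\to C$ whose Choi matrix is at least $\zeta^2\lambda'I$. Since $\cN_0$ is injective, every nearby $\cN$ has a Hermiticity-preserving left inverse $\cN^{-1}$ of norm $O(1)$. The map
\[
\cS=\cS_0+\cS_0\circ(\cN_0-\cN)\circ\cN^{-1}
\]
preserves trace and Hermiticity, and $\cS\circ\cN=\cM$. For $\varepsilon\le c\zeta^2$ its Choi matrix is positive, so it is a channel. By data processing, it suffices to prove Eq.~\eqref{eq:main} with $\cM$ in place of $\cN$ on the right.

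\subsection*{Step 3: A contraction from the environment to $C$}

Put $\vartheta=\cN^c(\sigma)$. Operators and weighted norms on the environment of $\cN$ are taken on the support of $\vartheta$. We construct a Hermiticity-preserving map $\Lambda$, not necessarily positive, such that
\begin{equation}\label{eq:Lambda}
\cL^\dg\circ\Lambda=(\cN^c)^\dg,\qquad\|\Lambda^{\ox n}(Y)\|_{r,\omega^{\ox n}}\le\|Y\|_{r,\vartheta^{\ox n}}\quad\text{for all }n\text{ and }Y .
\end{equation}
We interpolate between complete positivity and a Hilbert-space bound, as in Stein's proof that Markov semigroups are analytic~\cite{Stein}. Below, $\|\cdot\|_{2\to2}$ is the operator norm between the relevant weighted $2$-norms.

\emph{The degrading part.} We first show that $\|\cD^\dg Y\|_{2,\beta_0}=\|Y\|_{2,\vartheta_0}$ forces $Y\propto I$. The argument uses Petz's map~\cite{Petz},
\[
\cD^\sharp(Z)=\vartheta_0^{-1/2}\cD\big(\beta_0^{1/2}Z\beta_0^{1/2}\big)\vartheta_0^{-1/2}.
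\]
It is unital and completely positive, and it is the Hilbert-space adjoint of the contraction $\cD^\dg$. Equality of norms gives $\cD^\sharp\cD^\dg Y=Y$. Taking real and imaginary parts, we may assume that $Y$ is Hermitian. Two uses of the Schwarz inequality give
\[
\tr\vartheta_0Y^2=\tr\beta_0\cD^\dg(Y^2)\ge\tr\beta_0(\cD^\dg Y)^2=\tr\vartheta_0\cD^\sharp\big((\cD^\dg Y)^2\big)\ge\tr\vartheta_0Y^2 .
\]
Hence $\cD^\dg(Y^2)=(\cD^\dg Y)^2$. The two variances in Eq.~\eqref{eq:sd} then agree on every $Y\ox\psi$, so they vanish. If $V_0$ dilates $\cN_0$, this says that $Y_EV_0=V_0\,(\cN_0^c)^\dg(Y)$. Eigenvectors $\psi,\psi'$ of $(\cN_0^c)^\dg(Y)$ with different eigenvalues would give $\cN_0(|\psi\rangle\langle\psi'|)=0$, contrary to injectivity. So $(\cN_0^c)^\dg(Y)$ is scalar, and then $Y$ is scalar on $E_0$.

Let $\cD_0:C\to E_0$ be the channel with $\cD_0^\dg Y=Y\oplus\cD^\dg Y$. It satisfies $\cD_0\circ\cM_{1/4}=\cN_0^c$ and
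\[
\|\cD_0^\dg Y\|_{2,\omega}^2=\tfrac34\|Y\|_{2,\vartheta_0}^2+\tfrac14\|\cD^\dg Y\|_{2,\beta_0}^2 .
\]
By compactness, $\Delta_1=\cD_0-\cE_{\vartheta_0}$ has $\|\Delta_1^\dg\|_{2\to2}\le1-c$. Define $b_1>0$ by
\[
\cosh^2(2b_1/r)=\frac1{(1-\zeta)^2a} .
\]
By Eq.~\eqref{eq:r}, $b_1=O(r\sqrt\zeta)$ tends to zero with $\zeta$. We now fix $\zeta$ so small that Step~1 applies and
\begin{equation}\label{eq:b1}
\cosh^2(b_1)\,\|\Delta_1^\dg\|_{2\to2}\le1 .
\end{equation}

\emph{The perturbation.} Take as Kraus operators of $\cN$ the columns of the square root of its Choi matrix. Then $\cN^c$ depends continuously on $\cN$ and maps into a fixed space $E\supseteq E_0$.

We need a channel $\cU:E_0\to E$ with $\cU(\vartheta_0)=\vartheta$ that tends to the inclusion as $\varepsilon\to0$. Let $T$ be the operator $\vartheta^{1/2}\vartheta_0^{-1/2}:E_0\to E$, divided by its norm if that norm exceeds one. Then $T$ tends to the inclusion, and $T\vartheta_0T^\dg\le\vartheta$. Set
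\[
\cU(X)=TXT^\dg+\tr\big[(I-T^\dg T)X\big]\,\vartheta' ,
\]
where $\vartheta'$ is the normalization of $\vartheta-T\vartheta_0T^\dg$. If that operator is zero, then $T^\dg T=I$ and the second term is absent.

The channel $\cL$ is injective, with a Hermiticity-preserving left inverse $\cL^{-1}$ of norm $O(1)$. Comparing Choi matrices gives a constant $c_0\in(0,1)$ for which both maps $\cE_\sigma\pm2c_0\cL^{-1}$ are completely positive. Put
\[
\Delta_2=c_0\,(\cN^c-\cU\circ\cN_0^c)\circ\cL^{-1}.
\]
Both $\cN^c$ and $\cU\circ\cN_0^c$ send $\sigma$ to $\vartheta$. Therefore
\[
\cE_\vartheta\pm\Delta_2=\tfrac12\,\cN^c\circ(\cE_\sigma\pm2c_0\cL^{-1})+\tfrac12\,\cU\circ\cN_0^c\circ(\cE_\sigma\mp2c_0\cL^{-1})
\]
are completely positive. For Hermitian $X$ this gives $\pm\Delta_2(X)\le\|X\|_1\vartheta$. Using also H\"older's inequality,
\[
\|\vartheta^{-1/4}\Delta_2(X)\vartheta^{-1/4}\|_2^2\le\|X\|_1\|\Delta_2(X)\|_1\le\|\Delta_2\|_\diamond\,\|\omega^{-1/4}X\omega^{-1/4}\|_2^2 .
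\]
By duality, $\|\Delta_2^\dg\|_{2\to2}^2\le\|\Delta_2\|_\diamond$. This tends to zero with $\varepsilon$, however small the eigenvalues of $\vartheta$ are. Define $b_2>0$ by $\cosh^2(2b_2/r)=1/(c_0\zeta)$. We now fix $\varepsilon$ so small that Step~2 applies and
\begin{equation}\label{eq:b2}
\cosh^2(b_2)\,\|\Delta_2^\dg\|_{2\to2}\le1 .
\end{equation}

\emph{Interpolation.} Consider the family
\[
\Lambda_z=(1-\zeta)\big[\cE_{\vartheta_0}^\dg+\cosh^2(b_1z)\Delta_1^\dg\big]\circ\cU^\dg+\zeta\big[\cE_\vartheta^\dg+\cosh^2(b_2z)\Delta_2^\dg\big].
\]
On $\operatorname{Re}z=0$, the numbers $\cosh^2(b_iz)$ lie in $[0,1]$. There $\Lambda_z$ is unital and completely positive, so $\Lambda_z^{\ox n}$ contracts the operator norm.

On $\operatorname{Re}z=1$, we have $|\cosh^2(b_iz)|\le\cosh^2b_i$. Each $\Delta_i^\dg$ annihilates $I$, and its range is orthogonal to $I$ because $\Delta_i(\omega)=0$. By Eqs.~\eqref{eq:b1} and~\eqref{eq:b2}, each bracket is a Hilbert-space contraction. So $\Lambda_z^{\ox n}$ contracts the $2$-norm.

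Interpolation gives the norm bound in Eq.~\eqref{eq:Lambda} for $\Lambda=\Lambda_{2/r}$. For the identity in that equation, note that $\Lambda^\dg\circ\cL(\sigma)=\Lambda^\dg(\omega)=\vartheta$. For traceless $X$, we have $\cL(X)=(1-\zeta)a\,\cM_{1/4}(X)$, so the choice of $b_1$ and $b_2$ gives
\[
\Lambda^\dg\circ\cL(X)=\cU\circ\cN_0^c(X)+(\cN^c-\cU\circ\cN_0^c)(X)=\cN^c(X).
\]

\subsection*{Step 4: Transferring a test}

We now work on $\ell$ sites and again suppress tensor powers. Let $0\le\Xi\le I$ be a test on the environment. Put $q=\tr\vartheta\,\Xi$ and $Y=\Lambda(\Xi)$. Equation~\eqref{eq:Lambda} and the Araki--Lieb--Thirring inequality give $\|Y\|_{r,\omega}^r\le\tr\vartheta\,\Xi^r\le q$.

The positive operator $Y'=\omega^{-1/2r}\,|\omega^{1/2r}Y\omega^{1/2r}|\,\omega^{-1/2r}$ dominates $Y$ and has the same norm. Let $Z$ be its pinching onto the eigenspaces of $\omega^{\ox\ell}$, of which there are at most $\nu=(\ell+1)^{\dim C}$. Pinching contracts Schatten norms, and $Y'\le\nu Z$ by the pinching inequality~\cite{Hayashi}. Hence
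\[
(\cN^c)^\dg(\Xi)\le\nu\,\cL^\dg(Z),\qquad\tr\omega Z^r\le q .
\]

Fix $x>0$. For $j\ge0$, put $\delta_j=4^{-j/\gamma}$ and define the spectral projectors
\[
P_j=\{Z>2^jx\},\qquad\Pi_j=\{\cR^\dg(P_j)>\delta_j\},\qquad S=\Big\{\sum_j\delta_j^{-1}\cT^\dg(\Pi_j)\le1\Big\}.
\]
Only finitely many $P_j$ and $\Pi_j$ are nonzero. Recall that $\cT(\omega')=\omega=\cR(\omega)$. Three uses of Markov's inequality, together with Eq.~\eqref{eq:r}, give
\begin{equation}\label{eq:typeII}
\tr\omega'(I-S)\le\sum_j\delta_j^{-2}\tr\omega P_j\le qx^{-r}\sum_j2^{j(4/\gamma-r)}=2qx^{-r}.
\end{equation}
Each triple $(P_j,\Pi_j,S)$ satisfies Eq.~\eqref{eq:sep} with $\delta=\delta_j$. With $F=\cM^\dg(S)$, Lemma~\ref{lem:blow} gives $\|F^{1/2}\cL^\dg(P_j)\|\le2\cdot4^{-j}$. Since $Z\le x(I+\sum_j2^jP_j)$, the operator $L=(\cN^c)^\dg(\Xi)$ satisfies
\[
F^{1/2}LF^{1/2}\le\nu x\Big(1+\sum_{j\ge0}2^{1-j}\Big)I=5\nu x\,I .
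\]
Both $F$ and $L$ lie between $0$ and $I$. So every input state $\varrho$ obeys
\begin{equation}\label{eq:typeI}
\sqrt{\tr\varrho F}\le\|F^{1/2}L\sqrt\varrho\|_2+\|(I-L)\sqrt\varrho\|_2\le\sqrt{5\nu x}+\sqrt{1-\tr\varrho L}\,.
\end{equation}

\subsection*{Step 5: Conclusion}

The quantum Stein lemma~\cite{HP} states that $D(\alpha\|\alpha')$ is the largest exponential decay rate of $\tr\alpha'^{\ox m}\Xi_m$ among tests with $\tr\alpha^{\ox m}\Xi_m\to1$.

Fix $n$ and $\rho$, and let $D_E$ be the left side of Eq.~\eqref{eq:main}. Take $\ell=nm$ and $\varrho=\rho^{\ox m}$. Choose environment tests with $\tr\varrho L\to1$ and $-\frac1m\log q\to D_E$ as $m\to\infty$. Apply Step~4 with $x=1/(m\nu)$. By Eq.~\eqref{eq:typeI}, the test $I-S$ accepts $\cM^{\ox n}(\rho)^{\ox m}$ with probability tending to one. By Eq.~\eqref{eq:typeII}, it accepts $\omega'^{\ox nm}$ with probability at most $2(m\nu)^rq$, and the prefactor is polynomial in $m$. Therefore
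\[
D_E\le D\big(\cM^{\ox n}(\rho)\,\big\|\,\cM(\sigma)^{\ox n}\big).
\]
By Step~2, this proves Theorem~\ref{thm:main}. \qed

\end{document}
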